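# The Efficiency Frontier of Bilateral Sharing Markets with Private Values and Free Absence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a large sharing market in which randomly matched agents switch between the roles of client and server and stay for a geometric lifetime. Values and costs are private, bounded, and drawn afresh in each match. We ask for the largest gains from trade of a stationary mechanism that needs no subsidy, keeps budgets nonnegative in equilibrium, and leaves the account of an absent agent unchanged. For every prior, we determine this optimum over ex post mean field equilibria, up to an error that vanishes as lifetimes grow. A ladder of status tiers attains it to that accuracy. In the limit of long lifetimes with a fixed initial budget, the optimum is always at least $2/e$ of the first best. This constant is tight, whereas static ex post mechanisms guarantee no positive fraction. For independent values and costs, our characterization also covers Bayesian equilibria, and the limit is at least $9/10$ of the first best, against the tight static guarantee of $1/2$. Whenever the static second best is below the first best, the limit lies strictly between them.

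## I. Introduction

A household with solar panels sells power in one hour and buys it in the next. A computing cluster does the same with processor time. Members of the platforms that arrange such trades come and go, arrive with little cash, and use the service intermittently.

Xia, Shakkottai and Subramanian [1] proposed a model of these markets. Agents are matched at random, switch roles, and may finance a purchase with a loan that is repaid from its surplus. A budget changes only when its owner trades. They asked whether such a market can keep its resources in use, and their simulations indicate that it can. In their model, however, all clients have the same known surplus and all servers have the same known cost.

When these quantities are private, a one-shot market generally cannot be efficient without a subsidy [2]. The usual remedy in a repeated market is to pay both sides their information rents and recover the loss through membership fees. A fee collected up front requires cash that newcomers lack. A fee collected every period charges members for time in which they are absent. How efficient can a sharing market be when it can rely on neither?

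We answer this question for stationary mechanisms with random matching. The platform can pay newcomers in status instead of cash, and status pays off for those who stay. Solvency limits how fast its value can grow, and this limit determines the best attainable efficiency.

### A. Mean Field Games

In a mean field equilibrium (MFE) [3], each agent responds optimally to a fixed population distribution, and these responses reproduce the distribution. The approach has been applied to repeated auctions [4], and a similar analysis underlies the theory of scrip systems [5]. The paper [1] studies the existence of single-price equilibria for a given trading rule. Here we optimize over the rule. Our equilibria are explicit, so no fixed point theorem is needed.

### B. Other Related Work

For one-shot trade with independent values, Deng et al. [6] showed that a constant fraction of the first-best gains is attainable. Liu et al. [7] proved that the tight fraction is $1/2$. Bei et al. [8] extended this to matching markets through a Beta-function bound on a Lagrangian. We use their bound for our $9/10$ guarantee.

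In repeated trade, Athey and Miller [9] attain the first best with ex ante budget balance. Balseiro et al. [10] approach it with nonnegative utility in every period. Neither work requires absence to be free. Garrett [11] shows that uncertain arrival times can make efficient trade impossible without a deficit. In our model the obstacle is instead the combination of solvency and free absence.

Our solvency requirement is a form of ex post participation [12]. Deferring the rents of a cash-poor agent is a standard idea in dynamic contracting [13], and dues for newcomers appear in [14]. Loyalty programs on sharing platforms are studied for revenue in [15].

The closest ancestor of our mechanism is the pay-to-play scheme of Braverman, Schneider and Weinberg [16]. There, a single buyer initially surrenders her surplus in return for an exponentially growing allocation, and the seller extracts $1/e$ of a known total value. Our objective is efficiency with private information on both sides. Every trade creates rents for two agents, and each agent's opportunities depend on the equilibrium distribution of status.

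### C. Main Results

Let $\beta$ be the probability that an agent stays for another period. Our main result, Theorem 2, is a formula for the optimal gains from trade over ex post equilibria of unsubsidized stationary markets with solvency and free absence. It holds for every prior on $[0,1]^2$ and every initial budget, with additive error at most $500(1-\beta)/\beta$. For independent priors, the upper bound also holds for Bayesian equilibria.

The table gives the resulting fractions of the first best as $\beta\to1$ with a fixed initial budget.

| Prior | Static second best | Optimal sharing market |
|---|---|---|
| Arbitrary, worst case (ex post incentives) | $0$ | exactly $2/e$ |
| Independent, worst case | $1/2$ [7] | between $0.9$ and $0.966$ |
| Independent uniform | $27/32\approx0.844$ [2] | $\approx0.966$ |

The mechanism behind $2/e$ uses only one statistic of the prior, the mean first-best gain. Agents occupy tiers $0,\dots,n$, and two agents may trade when their tiers sum to at least $n$ (Theorem 1).

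We also determine the exact worst-case value of giving newcomers more cash (Theorem 4). In the limit above, the optimal market closes at least a quarter of any gap between the static second best and the first best, but never all of it (Theorem 6). Finally, ladders with a strictly profitable bank have exactly truthful counterparts in finite markets (Theorem 3).

## II. Mean Field Model

We use the bank model of [1] with equally likely roles, interest-free loans within a period, and no separate cost of a failed trade. We make values and costs private and let the platform choose the mechanism.

**Time and Agents:** Time is discrete and there is a unit mass of agents. In every period they are paired uniformly at random. A fair coin decides which member of a pair is the client.

**Values:** Each pair draws $(s,c)$ from a prior on $[0,1]^2$, independently of everything else. The client observes her surplus $s$ from service, and the server observes her cost $c$. The prior is *independent* if $s$ and $c$ are independent. The first best is $G=\mathbb E(s-c)^+$, and we assume $G>0$.

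**Regeneration:** After each period, an agent stays with probability $\beta\in(0,1)$. Otherwise she is replaced by a newcomer with budget $b_0\ge0$. The cash that newcomers bring, per pair and period, is
$$\kappa=2(1-\beta)b_0 .$$

**State:** An agent has a private budget. She also has a *record* $a$, which the platform keeps and she observes. Records lie in a standard Borel space and can encode age, tokens, reputation or past bids. Newcomers draw their records from a fixed distribution.

**Bids:** After seeing her role and her value or cost, an agent bids a number in $[0,1]$ or passes. A *market* is a time-invariant randomized map from the two records and bids to a trading decision, bounded payments and two new records. A bank absorbs the difference between the payments. It may also charge an entry fee $f\in[0,b_0]$ that does not exceed a newcomer's expected lifetime payoff.

**Payoffs:** An agent's payoff in a period is the surplus she receives, minus the cost she incurs, minus her net payment. It is added to her budget. She maximizes her expected lifetime payoff.

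**Requirements:**

- (R1) *Free absence.* An agent who passes does not trade, pays nothing, and keeps her record.
- (R2) *Solvency.* Under equilibrium play, budgets are nonnegative at the end of each period.
- (R3) *No subsidy.* The bank's expected profit per period is nonnegative in the steady state.

**Mean Field Equilibrium:** As usual, we consider direct markets with truthful bids. Let $\pi$ be a distribution of records that is invariant under truthful play and regeneration. Let $V(a)$ be the expected remaining payoff of a truthful agent whose partners are drawn from $\pi$.

We have an *ex post MFE* if, with continuation value $V$, a truthful bid is at least as good as any other bid or a pass. This must hold for all records, all values and costs in $[0,1]$, and every bid of the partner. Let $W_\beta(\kappa)$ be the supremum of the expected gains from trade per pair, over all ex post MFEs satisfying (R1)–(R3).

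In this definition, budgets do not restrict deviations. For independent priors we also treat a less demanding notion. A *weak MFE* requires only that, on average over the partner, no agent gains by passing, understating a value, or overstating a cost. Every Bayesian MFE is weak. These misreports leave an agent at least as much cash as the type she imitates, so forbidding unaffordable bids does not remove them.

## III. Best Response Policy

A *rule* is a Borel function $x:[0,1]^2\to[0,1]$ that is nondecreasing in $s$ and nonincreasing in $c$. Its gains from trade and its two information rents are
$$g(x)=\mathbb E[(s-c)x(s,c)],\qquad r_c(x)=\mathbb E\int_0^s x(v,c)\,dv,\qquad r_s(x)=\mathbb E\int_c^1x(s,v)\,dv .$$
The efficient rule $\mathbf 1\{s>c\}$ has $g=r_c=r_s=G$. The static second best is
$$\mathrm{SB}=\sup\{g(x):\ r_c(x)+r_s(x)\le g(x)\}.$$
For independent priors this is the usual Bayesian second best [7], [17].

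### A. Value Function

An agent's *gain* in a match is her expected current payoff, plus $\beta$ times the expected value of her new record, minus $\beta V(a)$. By (R1), passing has gain zero.

**Fact 1.** *In an ex post MFE, the probability of trade between a client with record $a$ and a server with record $a'$ is a rule $x_{aa'}$. Their expected gains are at least $r_c(x_{aa'})$ and $r_s(x_{aa'})$.*

This is the envelope argument of [18]. Fix the records and $c$. The client's gain satisfies $U(s)\ge U(v)+(s-v)x_{aa'}(v,c)$ for all $s,v$. Hence $x_{aa'}(\cdot,c)$ is nondecreasing and $U(s)=U(0)+\int_0^s x_{aa'}(v,c)\,dv$. The option to pass gives $U(0)\ge0$. The server is symmetric.

Solvency caps these gains, most severely for young agents.

**Lemma 1.** *Consider an ex post or weak MFE satisfying (R1)–(R3), with gains from trade $W$. Let $Z_t$ be the expected gain of an agent of age $t\ge0$ as a client, plus her expected gain as a server. Then $Z_t\le (W+\kappa)\beta^{-t}$.*

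*Proof.* Expected gains are proportional to $V$, which grows with age only to the extent that payoffs are withheld. Solvency limits what can be withheld. See Appendix A. ∎

### B. Best Response in a Ladder

A *ladder* consists of tiers $0,\dots,n$, numbers $q\in(0,1)$ and $\rho>0$, and a rule $x_{jk}$ for each client tier $j$ and server tier $k$. Put $\pi_j=(1-q)q^j$ for $j<n$ and $\pi_n=q^n$. Define
$$\bar g=\sum_{j,k}\pi_j\pi_k\,g(x_{jk}),\qquad R_j=\sum_k\pi_k\big(r_c(x_{jk})+r_s(x_{kj})\big),$$
$$V_j=\frac{\rho q^{-j}}{2(1-\beta)},\qquad p=\frac{(1-\beta)q}{\beta(1-q)} .$$
The ladder is *feasible* if
$$q^jR_j\le\rho\le\bar g+\kappa\ \ \text{for all }j,\qquad \bar g>0,\qquad p(1+2/\rho)\le1. \tag{1}$$

A feasible ladder defines the following market, in which the record is the tier.

1. A newcomer pays $f=\min(b_0,V_0)$ and starts in tier $0$.
2. A client in tier $j$ who bids $\hat s$ and a server in tier $k$ who bids $\hat c$ trade with probability $x_{jk}(\hat s,\hat c)$. If they trade, the client pays $\hat s$ and the server receives $\hat c$.
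3. Let $d_j=(\rho q^{-j}-R_j)/2\ge0$. The client earns the *credit* $d_j+\int_0^{\hat s}x_{jk}(v,\hat c)\,dv$. The server earns the credit $d_k+\int_{\hat c}^1x_{jk}(\hat s,v)\,dv$.
4. In tier $n$, credit is paid in cash. In tier $j<n$, a credit $z$ is exchanged for promotion to tier $j+1$ with probability $z/\big(\beta(V_{j+1}-V_j)\big)$.

If either agent passes, nothing happens to the pair.

**Lemma 2.** *In a feasible ladder, the promotion probabilities are at most one. Against truthful partners drawn from $\pi$, truthful bidding is an ex post best response, and the value of tier $j$ is $V_j$.*

*Proof.* A credit $z$ is worth exactly $z$ in every tier, so $V_j$ solves the Bellman equation. See Appendix A. ∎

## IV. Mean Field Equilibrium

The tier distribution generated by a feasible ladder does not depend on the prior or on the rules.

**Lemma 3.** *A feasible ladder has an ex post MFE with tier distribution $\pi$ and gains from trade $\bar g$. It satisfies (R1)–(R3), and truthful payoffs are nonnegative in every period.*

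*Proof.* In each tier below $n$, promotion occurs with probability $p$ per period. The balance equations then give $\pi$. See Appendix B. ∎

In particular, truthful bids are always affordable. Since $V_j$ increases in $j$, abandoning a record to start again never pays.

**Theorem 1.** *Take any prior, let $b_0=0$, and let $n\ge2$ satisfy $5(n-1)(1-\beta)\le\beta G$. The ladder with*
$$q=1-1/n,\qquad \rho=2Gq^n,\qquad x_{jk}=\mathbf 1\{s>c\}\,\mathbf 1\{j+k\ge n\}$$
*is feasible, and its gains from trade are exactly $2(1-1/n)^nG$. Budgets and tiers change only when a trade occurs.*

*Proof.* An agent in tier $j$ meets an eligible partner with probability $q^{n-j}$. Hence $R_j=2Gq^{n-j}=\rho q^{-j}$ and $d_j=0$. Moreover,
$$\bar g=G\sum_j\pi_jq^{n-j}=Gq^n\big(1+n(1-q)\big)=\rho .$$
Finally, $\rho\ge G/2$ gives $1+2/\rho\le5/G$, while $p=(n-1)(1-\beta)/\beta\le G/5$. ∎

To describe the optimal market, we put prices $\ell,\ell'\ge0$ on the two rents and define
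$$\Phi(\ell,\ell')=\sup_{x\text{ a rule}}\big\{g(x)-\ell\,r_c(x)-\ell'\,r_s(x)\big\}.$$
This function is convex and nonincreasing, with values in $[0,G]$. For a bounded Borel function $\lambda:(0,1]\to[0,\infty)$, let
$$J(\lambda)=\int_0^1\!\!\int_0^1\Phi\big(\lambda(y),\lambda(y')\big)\,dy\,dy',\qquad L(\lambda)=\int_0^1\frac{\lambda(y)}y\,dy .$$
Here $y$ represents the fraction of the population that is older than a given agent. The *frontier* is
$$W^*(\kappa)=\inf_{\lambda:\ L(\lambda)<1}\ \frac{J(\lambda)+\kappa L(\lambda)}{1-L(\lambda)} . \tag{2}$$

**Theorem 2.** *For every prior on $[0,1]^2$, every $\beta\in(0,1)$ and every $\kappa\ge0$,*
$$W^*(\kappa)-500\,\frac{1-\beta}{\beta}\ \le\ W_\beta(\kappa)\ \le\ W^*(\kappa).$$
*Whenever the lower bound is positive, it is met by a feasible ladder with $\rho<\bar g+\kappa$. For independent priors, the upper bound holds for every weak MFE satisfying (R1)–(R3).*

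*Proof.* Lemma 1 caps the rents at seniority $y$ by $(W+\kappa)/y$, and pricing these caps gives the upper bound. A separation argument produces rules that nearly meet the caps. We mix them with a profitable variant of the ladder in Theorem 1 to restore exact feasibility. See Appendix B. ∎

As an infimum of nondecreasing affine functions, $W^*$ is nondecreasing and right-continuous. For fixed $b_0$, the optimal gains therefore converge to $W^*(0)$ as $\beta\to1$.

Ladders do not depend on an infinite population or on a favorable starting point.

**Theorem 3.** *Fix $\beta$ and a feasible ladder with $\rho<\bar g+\kappa$. For each even $M$, there is a mechanism for $M$ agents, depending on the current tier profile, that satisfies (R1) and (R2). In it, truthful bidding is an exact ex post best response to truthful play after every history.*

*For every $\varepsilon>0$, all sufficiently large $M$ and $t$, and every initial tier profile, the expected gains per pair in period $t$ are at least $\bar g-\varepsilon$, and the bank's expected profit in that period is positive.*

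*Proof.* We adjust the rules to the current profile so that each agent's expected credit depends only on her own tier. See Appendix B. ∎

## V. Efficiency Guarantees

We now evaluate the frontier. The proofs in this section use only the definition (2).

Call a pair of numbers $(\gamma,r)$ *admissible* if
$$\Phi(\ell,\ell')+\Phi(\ell',\ell)\ge2\gamma-(\ell+\ell')\,r\qquad\text{for all }\ell,\ell'\ge0 .$$
Every rule $x$ gives the admissible pair $\big(g(x),\,r_c(x)+r_s(x)\big)$. Because agents switch roles, only the sum of the two rents enters the next lemma.

**Lemma 4.** *Let $\gamma,r$ be bounded symmetric Borel functions on $(0,1]^2$ that form an admissible pair at every point. Suppose that $\iint\gamma\ge W$ and that $y\int_0^1r(y,y')\,dy'\le W+\kappa$ for all $y$. Then $W^*(\kappa)\ge W$.*

*Proof.* By symmetry,
$$J(\lambda)\ge\iint\gamma-\iint\lambda(y)\,r(y,y')\,dy\,dy'\ge W-(W+\kappa)L(\lambda).$$
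Substitute this in (2). ∎

**Theorem 4.** *For every $z\in[1/e,1]$,*
$$\inf_{\text{priors}}\ \frac{W^*\big(z(1+\ln z)\,G\big)}{G}=z(1-\ln z).$$
*In particular, $\inf W^*(0)/G=2/e$, and $W^*(G)=G$ for every prior. In contrast, $\inf \mathrm{SB}/G=0$. All infima range over possibly correlated priors on $[0,1]^2$.*

*Proof.* For the lower bound, trade efficiently when $yy'\le z$. For the upper bound, give $s-c$ an equal-revenue distribution. See Appendix C. ∎

Thus the frontier reaches the first best for all priors only when $b_0\ge G/(2(1-\beta))$. That amount is an agent's entire lifetime share of the first-best gains.

**Theorem 5.** *For every independent prior, $W^*(0)\ge\frac9{10}G$.*

*Proof.* The bound of Bei et al. [8] yields a one-parameter family of admissible pairs. We assign these pairs according to seniority and apply Lemma 4. See Appendix C. ∎

**Theorem 6.** *For every prior with $\mathrm{SB}<G$,*
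$$\mathrm{SB}+\tfrac14(G-\mathrm{SB})\ \le\ W^*(0)\ <\ G .$$

*Proof.* The older agents can afford larger rents than a static market pays. The youngest agents cannot afford the rents of efficient trade. See Appendix C. ∎

## VI. Case Study: Uniform Values

Let $s$ and $c$ be independent and uniform on $[0,1]$. Then $G=1/6$ and $\mathrm{SB}=9/64$ [2]. The rents are $r_c(x)=\mathbb E[(1-s)x]$ and $r_s(x)=\mathbb E[cx]$, so
$$\Phi(\ell,\ell')=\mathbb E\big(1-(1+\ell)(1-s)-(1+\ell')c\big)^+=\frac{G}{(1+\ell)(1+\ell')} .$$
Hence $J(\lambda)=GA^2$, where $A=\int_0^1(1+\lambda(y))^{-1}dy$.

Let $u\approx0.72323$ be the root in $(0,1)$ of $6/u+4\ln u=7$, and put $1+\lambda_0(y)=\max(1,\sqrt y/u)$. For this function,
$$A_0=2u-u^2,\qquad L_0=2/u-2+2\ln u<1 .$$
With $\mu=2A_0u^2$, the equation for $u$ is equivalent to $A_0^2+\mu L_0=\mu$.

For any $\lambda$ we have $A^2\ge2A_0A-A_0^2$. Also, $\lambda_0(y)$ minimizes $2A_0/(1+\ell)+\mu\ell/y$ over $\ell\ge0$. Therefore $A^2+\mu L(\lambda)\ge\mu$, with equality at $\lambda_0$. We conclude that
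$$W^*(0)/G=\mu=2u^3(2-u)\approx0.966 .$$
For long lifetimes, status reduces the loss from private information from $15.6\%$ of the first best to $3.4\%$.

## VII. Conclusion

We determined, up to an error of order $1-\beta$, the best ex post equilibrium of a stationary sharing market with solvent agents, free absence and no subsidy. Newcomers are paid in status, senior agents are paid in cash, and the terms of trade depend on the status of both partners. The exact worst-case constant for independent priors remains open between $0.9$ and $0.966$. Persistent private values, time-varying mechanisms, and matching chosen by the platform are outside our model.

## References

[1] B. Xia, S. Shakkottai and V. Subramanian, "Small-scale markets for bilateral resource trading in the sharing economy," arXiv:1712.04427, 2017.

[2] R. Myerson and M. Satterthwaite, "Efficient mechanisms for bilateral trading," *J. Econ. Theory*, vol. 29, 1983.

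[3] J.-M. Lasry and P.-L. Lions, "Mean field games," *Jpn. J. Math.*, vol. 2, 2007.

[4] K. Iyer, R. Johari and M. Sundararajan, "Mean field equilibria of dynamic auctions with learning," *Management Sci.*, vol. 60, 2014.

[5] I. Kash, E. Friedman and J. Halpern, "An equilibrium analysis of scrip systems," *ACM Trans. Econ. Comput.*, vol. 3, 2015.

[6] Y. Deng, J. Mao, B. Sivan and K. Wang, "Approximately efficient bilateral trade," *Proc. STOC*, 2022.

[7] Z. Liu, Y. Qin, Z. Ren and Z. Wang, "Second-best bilateral trade is 1/2 efficient," arXiv:2606.03849, 2026.

[8] X. Bei, B. Li, W. Wu and S. Zhou, "Second-best gains from trade in matching markets," arXiv:2609.18724, 2026.

[9] S. Athey and D. Miller, "Efficiency in repeated trade with hidden valuations," *Theoretical Economics*, vol. 2, 2007.

[10] S. Balseiro, V. Mirrokni, R. Paes Leme and S. Zuo, "Dynamic double auctions: Towards first best," *Proc. SODA*, 2019.

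[11] D. Garrett, "Ready to trade? On budget-balanced efficient trade with uncertain arrival," *Games Econ. Behav.*, vol. 138, 2023.

[12] I. Ashlagi, C. Daskalakis and N. Haghpanah, "Sequential mechanisms with ex-post participation guarantees," *Proc. EC*, 2016.

[13] R. V. Krishna, G. Lopomo and C. Taylor, "Stairway to heaven or highway to hell: Liquidity, sweat equity, and the uncertain path to ownership," *RAND J. Econ.*, vol. 44, 2013.

[14] E. Friedman and P. Resnick, "The social cost of cheap pseudonyms," *J. Econ. Manag. Strategy*, vol. 10, 2001.

[15] Z. Fang, L. Huang and A. Wierman, "Loyalty programs in the sharing economy: Optimality and competition," arXiv:1805.03581, 2018.

[16] M. Braverman, J. Schneider and S. M. Weinberg, "Prior-free dynamic mechanism design with limited liability," arXiv:2103.01868, 2021.

[17] A. Gershkov, J. Goeree, A. Kushnir, B. Moldovanu and X. Shi, "On the equivalence of Bayesian and dominant strategy implementation," *Econometrica*, vol. 81, 2013.

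[18] R. Myerson, "Optimal auction design," *Math. Oper. Res.*, vol. 6, 1981.

[19] J. Gurland, "An inequality satisfied by the gamma function," *Skand. Aktuarietidskr.*, vol. 39, 1956.

## Appendix

### A. Proofs in Section III

**Proof of Lemma 1.** Let $u_t$ be the expected payoff at age $t$, conditional on survival. Survival is independent of play, so the expected value at age $t$ is $\bar V_t=\sum_{\tau\ge t}\beta^{\tau-t}u_\tau$. An agent with record $a$ has expected gain $(1-\beta)V(a)$, and each role has probability $1/2$. Hence $Z_t=2(1-\beta)\bar V_t$.

By (R2), the partial sums $P_t=\sum_{\tau<t}u_\tau$ are at least $f-b_0$. For $t\ge1$, summation by parts gives
$$\sum_{\tau<t}\beta^\tau u_\tau=\beta^{t-1}P_t+\sum_{\tau=1}^{t-1}(1-\beta)\beta^{\tau-1}P_\tau\ \ge\ f-b_0 ,$$
because the weights sum to one. Thus $\beta^t\bar V_t\le\bar V_0-f+b_0$. This also holds for $t=0$, since $f\le b_0$.

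A fraction $(1-\beta)\beta^t$ of the agents have age $t$. The bank's profit per pair is therefore $W-2(1-\beta)\bar V_0+2(1-\beta)f$. By (R3), $2(1-\beta)(\bar V_0-f)\le W$. Combining the two bounds gives $\beta^tZ_t\le W+\kappa$. ∎

**Proof of Lemma 2.** We have $\beta(V_{j+1}-V_j)=\rho q^{-j}/(2p)$, and a credit in tier $j$ lies in $[0,\,1+\rho q^{-j}/2]$. The promotion probability is thus at most $p(1+2/\rho)\le1$.

Take $V_j$ as the continuation value. A credit $z$ then contributes $z$ to the gain in every tier. A client with value $s$ who bids $\hat s$ has gain
$$(s-\hat s)\,x_{jk}(\hat s,\hat c)+d_j+\int_0^{\hat s}x_{jk}(v,\hat c)\,dv .$$
By monotonicity, this is maximized at $\hat s=s$, where it equals her credit and is nonnegative. The server is symmetric.

The expected truthful credit in tier $j$ is $d_j+R_j/2=\rho q^{-j}/2=(1-\beta)V_j$. So $V_j$ solves the Bellman equation, with truthful bids attaining the maximum. Payoffs are bounded and $\beta<1$, so $V_j$ is the optimal value. ∎

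### B. Proofs in Section IV

**Proof of Lemma 3.** In tier $j<n$, the expected credit is $\rho q^{-j}/2$. The promotion probability per period is therefore $p$. Since $1-\beta+\beta p=(1-\beta)/(1-q)$, the distribution $\pi$ solves the balance equations
$$(1-\beta+\beta p)\pi_0=1-\beta,\qquad (1-\beta+\beta p)\pi_j=\beta p\,\pi_{j-1}\ \ (0<j<n),\qquad (1-\beta)\pi_n=\beta p\,\pi_{n-1}.$$
With Lemma 2, this gives an ex post MFE.

Requirement (R1) holds by construction. A truthful agent's payoff is zero below tier $n$ and equals her credit in tier $n$, which gives (R2).

Per pair, the bank collects $\bar g$ from trades and $2(1-\beta)f=\min(\kappa,\rho)$ from entry fees. It pays $2\pi_n\cdot\rho q^{-n}/2=\rho$ in cash credits. Its profit is $\min(\bar g+\kappa-\rho,\ \bar g)\ge0$, which gives (R3). ∎

**Ranks for independent priors.** Put $\theta_1=s$ and $\theta_2=1-c$, so that $s-c=\theta_1+\theta_2-1$. For $i=1,2$, $v\in[0,1]$ and $\ell\ge0$, define
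$$S_i(v)=\max\{t\in[0,1]:\mathbb P(\theta_i\ge t)\ge v\},\qquad I_i(v)=\int_0^vS_i ,$$
$$H_{i,\ell}(v)=I_i(v)-\ell\big(I_i(v)-vS_i(v)\big).$$
Give a report $t$ the *rank* $\mathbb P(\theta_i>t)+\zeta_i\,\mathbb P(\theta_i=t)$, where $\zeta_1,\zeta_2$ are independent uniform variables. The rank $Q_i$ of $\theta_i$ is uniform, and $\theta_i=S_i(Q_i)$ almost surely. Note that $I_i(v)-vS_i(v)=\mathbb E(\theta_i-S_i(v))^+$ is nondecreasing in $v$.

The function $H_{i,\ell}$ is upper semicontinuous. Let $\bar H_{i,\ell}$ be its least concave majorant and $\varphi_{i,\ell}$ the right derivative of the majorant, so that $\bar H_{i,\ell}(v)=\int_0^v\varphi_{i,\ell}$. For each real $z$, the set $\{\varphi_{i,\ell}>z\}$ equals $[0,v_z)$, where $v_z$ is the smallest maximizer of $H_{i,\ell}(v)-zv$. The functions $H_{i,\ell}$ and $\bar H_{i,\ell}$ agree at $v_z$.

Parts (i) and (ii) of the next lemma are forms of Myerson's ironing [18]. Part (iii) and its contraction argument are due to Bei et al. [8]. We include proofs for general Borel priors.

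**Lemma 5.** *For an independent prior, the following hold.*

(i) *Let $X:[0,1]\to[0,1]$ and $U:[0,1]\to[0,\infty)$ be Borel, with $U(t)\ge U(t')+(t-t')X(t')$ whenever $t'\le t$. Then*
$$\mathbb E[\theta_iX(\theta_i)-\ell U(\theta_i)]\le\mathbb E[\varphi_{i,\ell}(Q_i)X(\theta_i)].$$

(ii) $\Phi(\ell,\ell')\ge\mathbb E\big(\varphi_{1,\ell}(Q_1)+\varphi_{2,\ell'}(Q_2)-1\big)^+$.

(iii) *For $0\le m<1$, we have $\Phi(m,m)\ge G/B(1-m,1-m)$, where $B$ is the Beta function.*

*Proof.* (i) We drop the subscripts. First, $\varphi\le S$. Indeed, if $\varphi(v)>z$, then $v<v_z$ and
$$z(v_z-v)\le H(v_z)-H(v)\le I(v_z)-I(v)\le S(v)(v_z-v),$$
so $S(v)\ge z$.

Next let $\bar X(t)=\sup_{t'\le t}X(t')$. Given a partition $0=t_0<\dots<t_k=t$, chain the hypothesis along the partition points at which $X$ reaches a new maximum. This gives
$$U(t)\ge\sum_{j<k}(t_{j+1}-t_j)\max_{l\le j}X(t_l).$$
Taking the supremum over partitions yields $U(t)\ge\int_0^t\bar X$.

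Consider an upper interval of $[0,1]$ with left endpoint $\tau$ and probability $v>0$. Then $S(v)\ge\tau$, and $\theta$ lies in the interval exactly when $Q<v$, almost surely. Therefore
$$\mathbb E[(\theta-\varphi(Q))\mathbf 1\{Q<v\}]=I(v)-\bar H(v)\le\ell\,\mathbb E(\theta-S(v))^+\le\ell\,\mathbb E(\theta-\tau)^+ .$$
The resulting bound is trivial when $v=0$. Since $\bar X$ is a mixture of indicators of upper intervals,
$$\mathbb E[(\theta-\varphi(Q))\bar X(\theta)]\le\ell\,\mathbb E\int_0^\theta\bar X\le\ell\,\mathbb EU(\theta).$$
Finally, $\theta\ge\varphi(Q)$ and $X\le\bar X$, so we may replace $\bar X$ by $X$ on the left.

(ii) Let $\Omega$ be a relatively open, downward closed subset of $[0,1)^2$. Let $v_i(w)$ be the length of its section in coordinate $i$ when the other coordinate equals $w$. Trading when the two ranks lie in $\Omega$ defines a rule.

Given the other rank $w$, this rule accepts reports above $S_i(v_i(w))$ and rejects reports below it. The conditional rent is thus $\mathbb E(\theta_i-S_i(v_i(w)))^+$. Consequently,
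$$\Phi(\ell,\ell')\ge\int_0^1H_{1,\ell}(v_1(w))\,dw+\int_0^1H_{2,\ell'}(v_2(w))\,dw-|\Omega| . \tag{3}$$
Take $\Omega=\{(v,w):\varphi_{1,\ell}(v)+\varphi_{2,\ell'}(w)>1\}$. Its sections end at points where $H=\bar H$. The right side of (3) is then $\iint_\Omega(\varphi_{1,\ell}+\varphi_{2,\ell'}-1)$, as required.

(iii) Let $\Omega$ be the relative interior of $\{(v,w):S_1(v)+S_2(w)>1\}$ in $[0,1)^2$. Then
$$G=\int_0^1 I_1(v_1(w))\,dw+\int_0^1 I_2(v_2(w))\,dw-|\Omega|.$$
For $u\in(0,1)$, scale the two coordinates of $\Omega$ by $u^m$ and $(1-u)^m$. Applying (3) to the scaled set gives
$$\frac{\Phi(m,m)}{u^m(1-u)^m}\ge\int_0^1\frac{H_{1,m}(u^mv_1(w))}{u^m}\,dw+\int_0^1\frac{H_{2,m}((1-u)^mv_2(w))}{(1-u)^m}\,dw-|\Omega| .$$
The function $u^{-m}H_{i,m}(u^mv)$ is almost everywhere the derivative of $u^{1-m}I_i(u^mv)$, so its integral over $u$ is $I_i(v)$. Integrating the last display over $u$ gives $B(1-m,1-m)\,\Phi(m,m)\ge G$. ∎

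**Proof of Theorem 2.**

*Upper bound.* Take an MFE with gains from trade $W$, and a function $\lambda$ with $L(\lambda)<1$. Give each agent of age $t$ an auxiliary label $y$, drawn uniformly from $(\beta^{t+1},\beta^t]$. In a random pair, the labels $y,y'$ of the client and the server are independent and uniform on $(0,1]$.

Let $x$ be the pair's probability of trade, $U,U'$ their gains, and $t(y)$ the age that corresponds to $y$. Then
$$W=\mathbb E\big[(s-c)x-\lambda(y)U-\lambda(y')U'\big]+\int_0^1\lambda(y)Z_{t(y)}\,dy . \tag{4}$$
Since $y\le\beta^{t(y)}$, Lemma 1 bounds the last term by $(W+\kappa)L(\lambda)$.

We claim that the first term of (4) is at most $J(\lambda)$. In an ex post MFE, this follows from Fact 1 after conditioning on both records and both labels.

In a weak MFE with an independent prior, condition on one agent's record and label. Her trade probability and gain, averaged over the partner, satisfy the hypothesis of Lemma 5(i). Applying it to both agents bounds the first term of (4) by
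$$\mathbb E\big[\big(\varphi_{1,\lambda(y)}(Q_1)+\varphi_{2,\lambda(y')}(Q_2)-1\big)\,x\big].$$
By Lemma 5(ii), this is at most $J(\lambda)$.

In both cases $W\le J(\lambda)+(W+\kappa)L(\lambda)$, and hence $W\le W^*(\kappa)$.

*Lower bound.* Taking $\lambda=0$ shows that $W^*(\kappa)\le G$. By Theorem 4, $W^*(\kappa)\ge2G/e$ and $W^*(G)=G$. A ladder that is feasible for $\kappa=G$ remains feasible for larger $\kappa$, so we may assume $\kappa\le G$.

Write $W^*=W^*(\kappa)$ and $\rho^*=W^*+\kappa\le2G$. Every $\lambda$ with finite $L(\lambda)$ satisfies
$$J(\lambda)+\rho^*L(\lambda)\ge W^* . \tag{5}$$
This follows from (2) if $L(\lambda)<1$, and from $J(\lambda)\ge0$ otherwise.

Let $\xi=\beta G/(7(1-\beta))$. If $\xi<66$, then $G<462(1-\beta)/\beta$, and the market without trade suffices. Otherwise, put $N=1+\lfloor\xi\rfloor$ and $q=1-1/N$. Choose $n\ge2N$ with $q^n\le\rho^*/2$.

*Step 1: nearly feasible rules.* As the array $(x_{jk})$ varies, the vectors
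$$\big(\bar g-W^*,\ (\rho^*q^{-j-1}-R_j)_{j<n}\big)$$
form a bounded convex set. We claim that its closure meets the nonnegative orthant.

Suppose not. Then some linear functional with nonnegative coefficients has a negative supremum on the set. By boundedness we may take its first coefficient to be positive, and we scale it to be $1$. Write the other coefficients as $\pi_j\ell_j$, and set $\ell_n=0$. Maximizing over each $x_{jk}$ separately gives
$$\sum_{j,k}\pi_j\pi_k\Phi(\ell_j,\ell_k)+\rho^*\sum_{j<n}\pi_j\ell_jq^{-j-1}<W^* .$$
Let $\lambda=\ell_j$ on $(q^{j+1},q^j]$ for $j<n$, and $\lambda=0$ on $(0,q^n]$. The first sum equals $J(\lambda)$ and the second is at least $L(\lambda)$. This contradicts (5).

So for each $\varepsilon>0$ there is an array $x'$ with $\bar g'\ge W^*-\varepsilon$ and $q^jR'_j\le\rho^*/q+\varepsilon$ for $j<n$. The same bound holds for $j=n$, because $R'_n\le2$.

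*Step 2: exact feasibility.* Let $x''_{jk}=\mathbf 1\{s>c\}\mathbf 1\{j+k\ge2N\}$. The calculation in Theorem 1 gives $\bar g''=3Gq^{2N}$ and $q^jR''_j\le2Gq^{2N}$.

Put $\delta=33/(N-1)\le1/2$ and $x=(1-\delta)x'+\delta x''$. Since $q^{2N}\ge1/16$ and $1/q-1=1/(N-1)$, every $j$ satisfies
$$\bar g+\kappa-q^jR_j\ \ge\ \frac{\delta G}{16}-\frac{2G}{N-1}-2\varepsilon\ =\ \frac{G}{16(N-1)}-2\varepsilon .$$
For small $\varepsilon$ this is positive, and also $\bar g\ge(2G/e-\varepsilon)/2>G/3$.

We can therefore choose $\rho\ge G/3$ with $\max_jq^jR_j\le\rho<\bar g+\kappa$. Then $1+2/\rho\le7/G$ and $p=(N-1)(1-\beta)/\beta\le G/7$, so (1) holds. Finally, $N-1\ge\xi/2$ gives
$$\bar g\ge W^*-\delta G-\varepsilon\ge W^*-462\,\frac{1-\beta}{\beta}-\varepsilon .$$
Taking $\varepsilon$ small and applying Lemma 3 completes the proof. ∎

**Proof of Theorem 3.** Before matching, let $j_i$ be the tier of agent $i$. Define $\hat R_i$ as $R_{j_i}$ with $\pi$ replaced by the empirical tier distribution of the other $M-1$ agents. Let $\chi$ be the largest number in $[0,1]$ with $\chi\hat R_i\le\rho q^{-j_i}$ for all $i$.

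Run the ladder with the rules $\chi x_{jk}$. For agent $i$, replace $d_{j_i}$ by $(\rho q^{-j_i}-\chi\hat R_i)/2$. Against truthful partners, her expected credit is then $\rho q^{-j_i}/2$ at every profile.

The proof of Lemma 2 now shows that $V_{j_i}$ solves her Bellman equation in the $M$-agent game. Truthful bidding is thus an exact ex post best response. Requirements (R1) and (R2) hold as before.

Treat an agent and her successors as one seat. Given the profile, each seat moves according to the same kernel $K$ as in Lemma 3. For two distinct seats, the partners and roles can be coupled with independent draws, with the seats in different pairs, except with probability $O(1/M)$. Their joint transition is therefore within $O(1/M)$ of $K\otimes K$ in total variation, uniformly over profiles.

By regeneration, $(K\otimes K)^\tau$ contracts total variation by a factor of at most $2\beta^\tau$. Summing the one-step errors, the joint law of the two seats at time $t$ is within
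$$2\beta^t+O\!\left(\frac1{M(1-\beta)}\right)$$
of $\pi\otimes\pi$. Hence the empirical tier distribution converges to $\pi$ in mean square as $M,t\to\infty$, uniformly over initial profiles.

Since $q^jR_j\le\rho$, it follows that $\chi\to1$ in probability. By boundedness, the expected gains per pair converge to $\bar g$. The bank's expected profit per pair converges to $\min(\bar g+\kappa-\rho,\bar g)>0$. ∎

### C. Proofs in Section V

**Proof of Theorem 4.** Put $\kappa=z(1+\ln z)G$ and $W=z(1-\ln z)G$.

For the lower bound, let $\gamma=G\,\mathbf 1\{yy'\le z\}$ and $r=2\gamma$. These values come from the efficient rule and the zero rule, so they are admissible. We have $\iint\gamma=W$ and $y\int r\,dy'\le2zG=W+\kappa$. Lemma 4 gives $W^*(\kappa)\ge W$.

For the upper bound, fix $\eta\in(0,1/2)$. Let $c$ be uniform on $[0,1/2]$ and let $s=c+D$. Here $D\in[\eta,1/2]$ is independent of $c$, with $\mathbb P(D\ge t)=\eta/t$ on that interval. Then $G=\eta\big(1+\ln\frac1{2\eta}\big)$, and $t\,\mathbb P(D\ge t)\le\eta$ for all $t\ge0$.

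Take any rule $x$. For fixed $c$, it is a mixture of threshold rules in $s$. The threshold $c+t$ contributes at most $t^+\mathbf 1\{D\ge t\}$ to the gains from trade minus the client's rent. Hence
$$g(x)-r_c(x)\le\eta .$$
For fixed $s$, the threshold $s-t$ in $c$ likewise contributes at most $t^+\mathbf 1\{D\ge t\}$ to the gains minus the server's rent. The law of $(s,D)$ is dominated by twice the product of Lebesgue measure on $[0,1]$ and the law of $D$. Hence
$$g(x)-r_s(x)\le2\eta .$$
Adding the two bounds shows that $\mathrm{SB}\le3\eta$. They also show that $\Phi(1,0)$, $\Phi(0,1)$ and $\Phi(1,1)$ are at most $2\eta$.

Take $\lambda=\mathbf 1\{y>\sqrt z\}$. Then $L(\lambda)=-\frac12\ln z\le\frac12$ and $J(\lambda)\le zG+2\eta$. Since $W+\kappa=2zG$, we have $zG+\kappa L(\lambda)=W(1-L(\lambda))$. So (2) gives $W^*(\kappa)\le W+4\eta$. As $\eta\to0$, we have $\eta/G\to0$, which proves both claims about the infima. ∎

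**Proof of Theorem 5.** Let $\epsilon>0$ and let $Y$ be a standard exponential variable. Then $\mathrm{Cov}(Y,Y^\epsilon)=\epsilon\,\Gamma(1+\epsilon)$ and $\mathrm{Var}\,Y=1$. The Cauchy–Schwarz inequality gives $\Gamma(1+2\epsilon)\ge(1+\epsilon^2)\Gamma(1+\epsilon)^2$, a case of Gurland's inequality [19]. Therefore
$$\frac1{B(\epsilon,\epsilon)}=\frac\epsilon2\cdot\frac{\Gamma(1+2\epsilon)}{\Gamma(1+\epsilon)^2}\ge\frac{\epsilon+\epsilon^3}2 .$$

Fix $\omega\in[0,1]$ and let $m=(\ell+\ell')/2$. We use convexity of $\Phi$, Lemma 5(iii), and the inequality $\epsilon^3\ge3\omega^2\epsilon-2\omega^3$ with $\epsilon=1-m$. For $m<1$ they give
$$\Phi(\ell,\ell')+\Phi(\ell',\ell)\ge2\Phi(m,m)\ge G\big((1-m)(1+3\omega^2)-2\omega^3\big).$$
For $m\ge1$ the right side is nonpositive, so the bound still holds. Thus the pair
$$\gamma=G\Big(\frac{1+3\omega^2}2-\omega^3\Big),\qquad r=G\,\frac{1+3\omega^2}2$$
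is admissible.

Take $\omega=h(y)h(y')$, where $h(y)=\min(1,\frac32-y)$. Then $\int h^2=\frac{19}{24}$ and $\int h^3=\frac{47}{64}$, so
$$\frac1G\iint\gamma=\frac12+\frac{361}{384}-\frac{2209}{4096}>0.9 .$$
Moreover, $y\int r\,dy'=G\psi(y)/2$, where $\psi(y)=y\big(1+\frac{19}8h(y)^2\big)$.

On $[0,\frac12]$ we have $\psi\le\frac{27}{16}$. On $[\frac12,1]$ the function $\psi$ is concave, with $\psi(0.7)=1.764$ and $\psi'(0.7)=-0.14$, so $\psi\le1.792$ there. Hence $y\int r\,dy'\le0.9\,G$ for all $y$, and Lemma 4 applies with $W=0.9\,G$. ∎

**Proof of Theorem 6.** Write $r(x)=r_c(x)+r_s(x)$.

*Lower bound.* Let $x$ be a rule with $r(x)\le g(x)=\sigma G$. It suffices to show that $W^*(0)\ge G(1+3\sigma)/4$. If $\sigma\le\frac12$, this follows from Theorem 4, since $2/e>5/8$.

If $\sigma>\frac12$, use the efficient rule when $y,y'\le\frac12$, and use $x$ elsewhere. The total gains are $G(1+3\sigma)/4$. The quantity $y\int r\,dy'$ is at most $G(2+\sigma)/4$ for $y\le\frac12$, and at most $\sigma G$ otherwise. Both are at most $G(1+3\sigma)/4$, so Lemma 4 applies.

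*Upper bound.* We first show that $\Phi(m,m)<(1-m)G$ for some $m\in(0,1)$. Otherwise, for every such $m$ there is a rule $x_m$ with
$$g(x_m)-m\,r(x_m)\ge(1-m)G-m^2 .$$
Then $r(x_m)\le G+m$, and $g(x_m)\to G$ as $m\to0$.

Since $G>0$, there are $\tau>\tau'$ with $\mathbb P(s\ge\tau,\ c\le\tau')>0$. The indicator $x^\circ$ of this event is a rule, and
$$g(x^\circ)-r(x^\circ)=(\tau-\tau')\,\mathbb P(s\ge\tau,\ c\le\tau')>0 .$$
Mixing $x_m$ with a vanishing weight on $x^\circ$ gives rules with $r\le g$ and $g\to G$. This contradicts $\mathrm{SB}<G$.

Fix such an $m$. For rules $x,x'$, the pointwise minimum is a rule whose rents are no larger than those of either. Its gains are $g(x)+g(x')-g(\max(x,x'))\ge g(x)+g(x')-G$. Hence
$$\Phi(m,0)+\Phi(0,m)\le G+\Phi(m,m).$$
For $\lambda=m\,\mathbf 1\{y>t\}$, it follows that
$$J(\lambda)\le G-(1-t)\big(G-\Phi(m,m)\big),\qquad L(\lambda)=m(1-t)+O\big((1-t)^2\big).$$
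Since $G-\Phi(m,m)>mG$, we have $J(\lambda)<G\,(1-L(\lambda))$ for $t$ close to $1$. By (2), $W^*(0)<G$. ∎
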